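\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fM}{\mathbf{M}}

\title{Stochastic gradient descent with learning rates driven by a test loss:
a short convergence proof for quadratic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dereich, Jentzen, and Riekert studied a stochastic gradient descent (SGD) method that lowers its learning rate whenever a step increases the loss on a fresh test batch. For quadratic losses and bounded data whose support has an interior point, they showed that the method converges in mean square to the minimizer. We give a self-contained proof of their theorem in about two pages. One supermartingale controls the error, and one finite pattern in the data forces the learning rate down. The argument needs no invariant measures, couplings, or maximal inequalities. It also yields more: the theorem holds for every data distribution with a finite second moment.
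\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When the gradient noise does not vanish at the minimizer, \emph{stochastic gradient descent} (SGD) methods generally converge only if their learning rates tend to zero; cf., for example, \cite{DGJ}. A natural way to decide when to lower the learning rate is to monitor the loss on independent test data. The main theoretical result of Dereich, Jentzen, and Riekert \cite[Theorem~7.1]{DJR} states that a method of this kind converges for a class of quadratic problems. The purpose of this article is to give a short proof of that result. We obtain it in the stronger form of Theorem~\ref{thm:main} below.

In Theorem~\ref{thm:main}, step $n$ trains on the samples $X_{n,1},\dots,X_{n,M}$. The old and the new iterate are then compared on the test samples $X_{n,-1},\dots,X_{n,-\fM}$. If the new iterate is strictly worse, the learning rate $\gamma_n$ is replaced by its successor in a fixed list $\nu_1>\nu_2>\cdots$. The error is the distance to the minimizer $\E[X_{1,1}]$ of the expected loss. It is measured at the first step $N_t$ at which the learning rates add up to at least $t$. We write $\|\cdot\|$ for the Euclidean norm.

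\begin{theorem}[Mean square convergence for square integrable data]
\label{thm:main}
Let $d,M,\fM\in\N$, $c\in(0,\infty)$, let $\ell(\theta,x)=c\|\theta-x\|^2$ for $\theta,x\in\R^d$, and let $(\nu_n)_{n\in\N}\subseteq(0,c^{-1})$ decrease strictly to zero with $\sum_{n=1}^\infty\nu_n=\infty$. On a probability space $(\Omega,\mathcal F,\P)$ let $X_{n,m}$, $(n,m)\in\Z^2$, be i.i.d.\ random vectors in $\R^d$, let $\Theta_0$ be a random vector in $\R^d$ independent of this family, and assume
\begin{equation}
\label{eq:moments}
  \E\bigl[\|\Theta_0\|^2+\|X_{1,1}\|^2\bigr]<\infty .
\end{equation}
Let $\gamma_1=\nu_1$, define for $n\in\N$
\begin{align}
\label{eq:sgd}
  \Theta_n&=\Theta_{n-1}-\frac{\gamma_n}{M}\sum_{m=1}^M(\nabla_\theta\ell)(\Theta_{n-1},X_{n,m}),
\\
\label{eq:rule}
  \gamma_{n+1}&=
  \begin{cases}
    \max\{\nu_k\colon k\in\N,\ \nu_k<\gamma_n\}
    &\text{if }\sum_{m=1}^{\fM}\ell(\Theta_n,X_{n,-m})>\sum_{m=1}^{\fM}\ell(\Theta_{n-1},X_{n,-m}),\\
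    \gamma_n&\text{otherwise,}
  \end{cases}
\end{align}
and for $t\in[0,\infty)$ let $N_t=\inf\{n\in\N_0\colon\sum_{k=1}^n\gamma_k\ge t\}$. Then
\begin{equation}
\label{eq:conclusion}
  \lim_{t\to\infty}\E\bigl[\|\Theta_{N_t}-\E[X_{1,1}]\|^2\bigr]=0 .
\end{equation}
\end{theorem}

Theorem~7.1 in \cite{DJR} has the same conclusion but also requires that the data are bounded and that their support has non-empty interior. We deduce it, together with its special case \cite[Theorem~1.1]{DJR}, in Corollary~\ref{cor:DJR}. Theorem~\ref{thm:main} covers in addition, for instance, Gaussian data and sampling with replacement from a finite data set.

We keep the plan of \cite{DJR}, which is to show that vanishing learning rates imply convergence and that the rule \eqref{eq:rule} produces vanishing learning rates. In \cite{DJR} these two steps take more than 35 pages, and we know of no other proof of the theorem. We replace both steps.
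\begin{itemize}
\item The first step in \cite[Section~4]{DJR} localizes the process, cuts time into blocks, estimates a martingale on each block, and then passes from convergence in probability to convergence in mean square. We apply optional stopping once, directly at $N_t$ (Proposition~\ref{prop:error}). The analysis in \cite[Section~4]{DJR} also treats nonlinear drifts, which the theorem does not need and which we do not consider.
\item The second step in \cite[Sections~5--7]{DJR} couples the iterates with a family of stationary processes and studies the support of the invariant measure. We use two distinct points $p,q$ in the support of the data (Proposition~\ref{prop:rates}). At a constant learning rate, a run of training batches near $p$ brings the iterate close to $p$. A training batch near $q$ then moves it away, and a test batch near $p$ rates this move as a deterioration.
\end{itemize}

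Both the method and our tools have earlier relatives. Kesten \cite{Kesten} proposed advancing through a fixed list of step sizes only when the increments change sign. Multidimensional versions are analyzed by Delyon and Juditsky \cite{DelyonJuditsky} and by Cruz \cite{Cruz}, and other criteria for lowering the learning rate are studied in \cite{Pesme}. The argument closest to our Proposition~\ref{prop:rates} is in \cite[Lemmas~1--5]{Cruz}, which follows earlier work of Plakhov and Cruz. There, finite noise patterns of positive probability drive up a Kesten-type counter, for square summable step sizes and noise whose support contains a ball. The underlying principle, that an event which always retains a fixed chance of occurring soon must eventually occur, is standard \cite[Section~10.11]{Williams}. The fact that the iterates can approach any point of the support of the data appears in \cite[Lemma~6.13]{DJR} as a statement about the invariant measure. Rescaling a one-step inequality by predictable factors to obtain a supermartingale, as we do in Proposition~\ref{prop:error}, is a classical device; see Robbins and Siegmund \cite{RobbinsSiegmund}. The resulting bound is an analogue for random learning rates of the familiar estimate for constant ones; cf.\ \cite[Proposition~1]{Pesme}.

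Section~\ref{sec:description} rewrites the method in terms of batch means. Section~\ref{sec:error} bounds the error by the learning rates, and Section~\ref{sec:test} shows that the learning rates vanish. Section~\ref{sec:convergence} combines the two results.

\section{Description of the algorithm through batch means}
\label{sec:description}

In this section we center the problem and express \eqref{eq:sgd} and \eqref{eq:rule} through the means of the training and test batches. The passage to batch means is also used in \cite[Section~5]{DJR}.

\begin{framework}[Centered and rescaled variables]
\label{fw}
Assume the hypotheses of Theorem~\ref{thm:main}, let $\mu=\E[X_{1,1}]$, for $n\in\N$ let
\[
  a_n=2c\gamma_n,\qquad
  Y_n=\frac1M\sum_{m=1}^M(X_{n,m}-\mu),\qquad
  Z_n=\frac1{\fM}\sum_{m=1}^{\fM}(X_{n,-m}-\mu),
\]
let $\sigma^2=\E[\|Y_1\|^2]$, and for $n\in\N_0$ let $\theta_n=\Theta_n-\mu$ and let $\F_n$ be the sigma-algebra generated by $\theta_0,Y_1,Z_1,\dots,Y_n,Z_n$.
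\end{framework}

The vectors $\theta_0,Y_1,Z_1,Y_2,Z_2,\dots$ are independent, and the pairs $(Y_n,Z_n)$ are centered and identically distributed.

\begin{lemma}[Basic properties]
\label{lem:basic}
Assume Framework~\ref{fw} and let $n\in\N$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:rec} $\theta_n=(1-a_n)\theta_{n-1}+a_nY_n$,
\item\label{it:test} $a_{n+1}<a_n$ if and only if $\|\theta_n-Z_n\|>\|\theta_{n-1}-Z_n\|$,
\item\label{it:mono} $\gamma_n\ge\nu_n$ and $0<a_{n+1}\le a_n\le a_1=2c\nu_1<2$, and
\item\label{it:meas} $\theta_{n-1}$ and $a_n$ are $\F_{n-1}$-measurable and $\E[\|\theta_{n-1}\|^2]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Item~\ref{it:rec} follows from $(\nabla_\theta\ell)(\theta,x)=2c(\theta-x)$. Item~\ref{it:test} holds because $\sum_{m=1}^{\fM}\ell(\mu+v,X_{n,-m})-c\fM\|v-Z_n\|^2$ does not depend on $v\in\R^d$. Item~\ref{it:mono} holds because \eqref{eq:rule} leads from $\nu_k$ to $\nu_k$ or to $\nu_{k+1}$. Item~\ref{it:meas} follows from items~\ref{it:rec}--\ref{it:mono} by induction.
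\end{proof}

\section{Error analysis of SGD with predictable learning rates}
\label{sec:error}

In this section we show that the expected learning rate at any fixed step bounds the limiting error, up to a constant factor.

\begin{prop}[The learning rates control the error]
\label{prop:error}
Assume Framework~\ref{fw}, let $\lambda=2-a_1$, $C=2\sigma^2/\lambda$, and let $m\in\N$. Then
\begin{equation}
\label{eq:error}
  \limsup_{t\to\infty}\E\bigl[\|\theta_{N_t}\|^2\bigr]\le e\,C\,\E[a_m].
\end{equation}
\end{prop}

The proof multiplies the squared error by a weight $W_n$ that offsets the contraction. This weight is random, but at time $N_t$ it is deterministic up to a factor between $1$ and $e$.

\begin{proof}[Proof of Proposition~\ref{prop:error}]
For $n\in\N_0$ let $W_n=\exp(\lambda\sum_{k=1}^na_k)$. For all $n\in\N$ we have $0<\lambda a_n\le(2-a_1)a_1\le1$. The inequalities $1-x\le e^{-x}\le1-x/2$ for $x\in[0,1]$ therefore give, for $n>m$,
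\[
  (1-a_n)^2\le1-\lambda a_n\le e^{-\lambda a_n}
  \qquad\text{and}\qquad
  \sigma^2a_n^2\le Ca_m\,\frac{\lambda a_n}{2}\le Ca_m\bigl(1-e^{-\lambda a_n}\bigr).
\]
Since $Y_n$ is centered and independent of $\F_{n-1}$, Lemma~\ref{lem:basic} now yields, for $n>m$,
\[
  \E\bigl[\|\theta_n\|^2-Ca_m\,\big|\,\F_{n-1}\bigr]
  =(1-a_n)^2\|\theta_{n-1}\|^2+\sigma^2a_n^2-Ca_m
  \le e^{-\lambda a_n}\bigl(\|\theta_{n-1}\|^2-Ca_m\bigr).
\]
The weight $W_n=e^{\lambda a_n}W_{n-1}$ is $\F_{n-1}$-measurable and at most $e^n$. Hence
\[
  V_n=W_n\bigl(\|\theta_n\|^2-Ca_m\bigr),\qquad n\ge m,
\]
is a supermartingale.

Let $t\ge m\nu_1$. The stopping time $N_t$ is at least $m$ because $\gamma_n\le\nu_1$. It is bounded because $\gamma_n\ge\nu_n$ and $\sum_n\nu_n=\infty$. Its definition and the bound $\lambda a_{N_t}\le1$ give $e^{2c\lambda t}\le W_{N_t}\le e^{2c\lambda t+1}$. Optional stopping at a bounded stopping time \cite[Section~10.10]{Williams} gives $\E[V_{N_t}]\le\E[V_m]$. Thus
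\[
  e^{2c\lambda t}\,\E\bigl[\|\theta_{N_t}\|^2\bigr]
  \le\E[V_{N_t}]+C\,\E[a_mW_{N_t}]
  \le\E[V_m]+e^{2c\lambda t+1}\,C\,\E[a_m].
\]
Dividing by $e^{2c\lambda t}$ and letting $t\to\infty$ proves \eqref{eq:error}.
\end{proof}

\section{Analysis of the test loss along a finite data pattern}
\label{sec:test}

In this section we show that the test loss increases infinitely often unless the data are deterministic.

\begin{prop}[The learning rates vanish]
\label{prop:rates}
Assume Framework~\ref{fw} and assume $\sigma^2>0$. Then $\P(\lim_{n\to\infty}a_n=0)=1$.
\end{prop}

While the learning rate stays constant, the iterate is unlikely to be outside a large ball. From anywhere inside the ball, the pattern described in Section~\ref{sec:intro} forces the learning rate to drop.

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
The sequence $(a_n)$ is non-increasing with values in $\{2c\nu_k\colon k\in\N\}$, so it tends to zero or is eventually equal to one of these countably many values. It therefore suffices to fix $m\in\N$, $a\in(0,2)$ and to show that the stopping time
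\[
  \tau=\inf\{n\ge m\colon a_{n+1}\ne a\}\qquad(\inf\varnothing=\infty)
\]
is almost surely finite.

Since $\sigma^2>0$, the support of $X_{1,1}-\mu$ contains two points $p\ne q$. A batch mean lies in a ball whenever all samples of the batch do, so $p$ and $q$ also belong to the supports of $Y_1$ and $Z_1$. Let $r=|1-a|<1$. For $n>m$, Lemma~\ref{lem:basic}\ref{it:rec} gives
\begin{equation}
\label{eq:contract}
  \|\theta_n-p\|\le r\|\theta_{n-1}-p\|+a\|Y_n-p\|\qquad\text{on }\{\tau>n\}.
\end{equation}
The numbers $b_n=\E[\|\theta_n-p\|\mathbbm 1_{\{\tau>n\}}]$ thus satisfy $b_n\le rb_{n-1}+a\,\E[\|Y_1-p\|]$ for $n>m$. Hence $K=\sup_{n\ge m}b_n$ is finite.

Let $R>0$ and $\rho=a\|q-p\|/4$, and choose $k\in\N$ and $\varepsilon>0$ such that
\begin{equation}
\label{eq:choice}
  r^kR+\frac{a\varepsilon}{1-r}\le\rho-\varepsilon .
\end{equation}
For $n\ge m$ write $j=n+k+1$ and consider the events
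\begin{align*}
  A_n&=\{\tau>n,\ \|\theta_n-p\|\le R\}\in\F_n,\\
  B_n&=\{Y_{n+1},\dots,Y_{n+k},Z_j\text{ are within $\varepsilon$ of $p$, and $Y_j$ is within $\varepsilon$ of $q$}\}.
\end{align*}
The event $B_n$ is independent of $\F_n$ and has a probability $\delta>0$ that does not depend on $n$.

We claim that $\tau<\infty$ on $A_n\cap B_n$. Suppose that $\tau=\infty$ at some outcome in $A_n\cap B_n$. Applying \eqref{eq:contract} $k$ times and using \eqref{eq:choice}, we get $\|\theta_{j-1}-p\|\le\rho-\varepsilon$. Consequently $\|\theta_{j-1}-Z_j\|\le\rho$, whereas
\[
  \|\theta_j-\theta_{j-1}\|=a\|Y_j-\theta_{j-1}\|\ge a\bigl(\|q-p\|-\rho\bigr)=(4-a)\rho>2\rho .
\]
The triangle inequality gives $\|\theta_j-Z_j\|>\rho\ge\|\theta_{j-1}-Z_j\|$. By Lemma~\ref{lem:basic}\ref{it:test} we have $a_{j+1}<a_j$, which contradicts $\tau=\infty$ and proves the claim.

The claim implies $\delta\,\P(A_n)\le\P(n<\tau<\infty)$. By Markov's inequality,
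\[
  \P(\tau=\infty)\le\P(\tau>n)\le\frac KR+\P(A_n)\le\frac KR+\frac{\P(n<\tau<\infty)}{\delta}.
\]
Letting first $n\to\infty$ and then $R\to\infty$ shows that $\P(\tau=\infty)=0$.
\end{proof}

\section{Convergence of SGD with learning rates driven by the test loss}
\label{sec:convergence}

It remains to combine Propositions~\ref{prop:error} and~\ref{prop:rates}, and to check that the result contains the theorems of \cite{DJR}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma^2=0$, then the right-hand side of \eqref{eq:error} is zero. If $\sigma^2>0$, then it tends to zero as $m\to\infty$, by Proposition~\ref{prop:rates} and bounded convergence. In both cases \eqref{eq:conclusion} follows.
\end{proof}

\begin{cor}[The theorem of Dereich, Jentzen, and Riekert]
\label{cor:DJR}
Theorem~\ref{thm:main} remains true if \eqref{eq:moments} is replaced by the assumption $\E[\|\Theta_0\|^2+\sup_{n\in\N}\|X_{n,0}\|]<\infty$.
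\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:DJR}]
The supremum is almost surely finite, so there is $R\in(0,\infty)$ with
\[
  0<\P\bigl(\sup\nolimits_{n\in\N}\|X_{n,0}\|\le R\bigr)=\lim_{n\to\infty}\P(\|X_{1,1}\|\le R)^n .
\]
Hence $\|X_{1,1}\|\le R$ almost surely, and \eqref{eq:moments} holds.
\end{proof}

Corollary~\ref{cor:DJR} is \cite[Theorem~7.1]{DJR} without its assumption on the support of the data. The $L^1$-convergence in \cite[Theorem~1.1]{DJR} follows from the case $c=1$ and the Cauchy--Schwarz inequality.

\begin{remark}[Range of the learning rates]
The hypothesis $\nu_1<c^{-1}$ of \cite[Theorem~7.1]{DJR} allows every $a_1\in(0,2)$, including steps that overshoot the batch mean. The auxiliary results \cite[Corollaries~4.13 and~6.15]{DJR} normalize the loss as $\frac c2\|\theta-x\|^2$ and, in our notation, are stated for $a_n\le1$ and $a_n<1$, respectively. The proofs above cover the whole range $a_1\in(0,2)$.
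\end{remark}

\end{document}
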